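# Welfare Maximization with Meta-Submodular Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\gamma$-meta-submodular functions of Ghadiri, Santiago and Shepherd include both submodular functions and diversity functions. A monotone function of this kind can be maximized over a matroid within a factor exponential in $\gamma$. In the submodular case, maximization over a matroid also solves the welfare problem, where items are divided among agents. That reduction fails for meta-submodular functions. We ask whether the parameter $\gamma$ nevertheless controls the welfare problem.

It does, and the dependence is sublinear. With polynomially many value queries, the optimal approximation factor is $(2+o(1))\gamma/\ln\gamma$. With demand queries, or with any polynomial amount of communication, it is $\Theta(\sqrt\gamma)$, and so is the integrality gap of the configuration LP. The lower bounds are unconditional. The algorithms rest on an extension of the supporting prices of submodular functions to all monotone meta-submodular functions.

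## 1 Introduction

In the *welfare problem* there are $n$ items and $m$ agents. Agent $a$ has a monotone valuation $f_a:2^{[n]}\to\mathbb R_{\ge0}$ with $f_a(\emptyset)=0$. We seek disjoint bundles $S_1,\dots,S_m$ that maximize $\sum_a f_a(S_a)$. For submodular valuations accessed by value queries, the optimal approximation factor is $e/(e-1)$ [15, 19]. For general valuations, polynomial communication cannot achieve $n^{1/2-\varepsilon}$ [16]. Several parameters have been proposed to interpolate between these cases [4, 6, 7].

One source of complementarity is diversity. An agent assembling a team may value $S$ by the sum of the pairwise distances within $S$, plus a submodular measure of the skills that $S$ covers. Ghadiri, Santiago and Shepherd [11] found a parameter for arbitrary set functions that stays small on such examples.

**Definition 1.** For a set function $f$, a set $S$ and items $i,j$, let
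$$B_i(S)=f(S+i)-f(S-i),\qquad A_{ij}(S)=B_j(S+i)-B_j(S-i).$$

**Definition 2 ([11]).** The function $f$ is *$\gamma$-meta-submodular* if for all nonempty $S$ and all $i,j$,
$$|S|\,A_{ij}(S)\le\gamma\,\big(B_i(S)+B_j(S)\big).\tag{1}$$
The non-negative monotone functions with this property form the family $\mathcal G_\gamma$.

The families are convex cones and grow with $\gamma$. Monotone submodular functions lie in $\mathcal G_0$. Metric diversity functions and monotone proportionally submodular functions [3] lie in $\mathcal G_1$. The main theorem of [11] is an $O(\gamma^22^{4\gamma})$-approximation for maximizing $f\in\mathcal G_\gamma$ over a matroid.

The welfare problem is the maximization of $\tilde f(R)=\sum_af_a(\{i:(a,i)\in R\})$ over a partition matroid on $[m]\times[n]$. However, $\tilde f$ need not be meta-submodular for *any* parameter. Take two agents with the metric diversity function $\binom{|S|}2$. At $R=\{(2,3)\}$, the elements $(1,1)$ and $(1,2)$ have marginal gains $0$ and second-order difference $1$. Items held by one agent strengthen the requirement (1) for all the others.

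This leads to our question. *Can welfare with valuations in $\mathcal G_\gamma$ be approximated within a factor depending only on $\gamma$, and what is the best factor?* To our knowledge it has not been considered before. We answer it in both standard oracle models.

### 1.1 Background, Notation, and Preliminary Results

We write $\mathrm{OPT}$ for the optimal welfare, $q(U)=\sum_{i\in U}q_i$, and $x^+=\max\{x,0\}$. An algorithm is an $\alpha$-approximation if its expected welfare is at least $\mathrm{OPT}/\alpha$. Our algorithms are given $\gamma$.

A *value query* returns $f_a(S)$. A *demand query* at prices $p$ returns a set maximizing $f_a(S)-p(S)$, together with its value. The *configuration LP* is the relaxation
$$\max\Big\{\sum_{a,T}x_{aT}f_a(T)\ :\ \sum_Tx_{aT}\le1\ \ \forall a,\quad \sum_a\sum_{T\ni i}x_{aT}\le1\ \ \forall i,\quad x\ge0\Big\}.$$
For arbitrary valuations, an optimal solution of polynomial support can be found in polynomial time with demand queries [2].

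For distinct $i,j\notin S$, inequality (1) can be written as
$$f(S+i+j)-f(S)\le\Big(1+\frac\gamma{|S|}\Big)\big(f(S+i)+f(S+j)-2f(S)\big).\tag{2}$$
The next two lemmas are proved in Appendix A. The first implies that $\mathcal G_\gamma$ is closed under truncation when $\gamma\ge1$.

**Lemma 1.** *Let $\gamma\ge1$ and $M\in[0,\infty]$. Let $u$ be non-negative and monotone. Suppose $u$ satisfies (2) for all nonempty $S$ with $u(S)<M$ and all distinct $i,j\notin S$. Then $\min\{u,M\}\in\mathcal G_\gamma$.*

The second is a discrete form of the directional-derivative bound in [11, 12]. See [18] for a related bound for proportionally submodular functions.

**Lemma 2.** *For $f\in\mathcal G_\gamma$, nonempty $S$, and any $T$,*
$$f(S\cup T)-f(S)\le\Big(1+\frac{2\gamma}{|S|}\Big)^{|T\setminus S|}\sum_{i\in T\setminus S}B_i(S).$$

### 1.2 Our Results

Both theorems concern the welfare problem with valuations in $\mathcal G_\gamma$. In a bound of the form $2^{\Omega(n)}$, all parameters other than $n$ are fixed. For value queries we determine the optimal factor, including its leading constant.

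**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $\gamma$:*

*(a) There is a randomized $(2+\varepsilon)\gamma/\ln\gamma$-approximation that uses value queries and runs in time polynomial in $n,m,\gamma$.*

*(b) Every randomized $(2-\varepsilon)\gamma/\ln\gamma$-approximation needs $2^{\Omega(n)}$ value queries.*

The families are nested, so part (a) gives a constant factor for every fixed $\gamma$. This covers, for example, all monotone proportionally submodular valuations.

For submodular valuations, demand queries improve the factor by a constant [8]. Here the improvement is nearly quadratic, and no other kind of query with short answers improves its order further.

**Theorem 2.** *(a) For every $\gamma\ge1$, a solution of the configuration LP can be rounded in randomized polynomial time with a loss of $O(\sqrt\gamma)$. Hence there is an $O(\sqrt\gamma)$-approximation with demand queries.*

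*(b) For all sufficiently large $\gamma$, every randomized protocol among the agents that achieves a $\sqrt\gamma/150$-approximation needs $2^{\Omega(n)}$ bits of communication. The worst-case integrality gap of the configuration LP is $\Theta(\sqrt\gamma)$.*

### 1.3 Techniques

For a monotone submodular function and a set $S$, there are prices of total at most $f(S)$ that pay for the removal of any subset of $S$ [14]. We show that meta-submodular functions have such prices too, up to a constant factor and a surcharge that is the same for every item.

**Theorem 3.** *Let $\gamma\ge1$, $f\in\mathcal G_\gamma$ and $S\ne\emptyset$. There is $q\in\mathbb R^S_{\ge0}$ with $q(S)\le3f(S)$ such that for all $U\subseteq S$,*
$$f(S)-f(S\setminus U)\le q(U)+12\gamma\,\frac{|U|}{|S|}\,f(S).$$

The surcharge shrinks when $S$ is enlarged by arbitrary items. We therefore serve only about a $1/s$ fraction of the agents. An agent who wants $k$ items receives a *core* of useful items and about $sk$ items of *padding*.

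This explains the two factors informally. With demand queries, the LP supplies the cores. Each core loses about a $1/s$ fraction of its items to other cores, so the surcharge is about $\gamma/s^2$, and $s\approx\sqrt\gamma$ suffices. With value queries, the cores must be found from marginal gains. Lemma 2 permits this if the cores are larger by a factor of about $e^{2\gamma/s}$. We can afford that while $e^{2\gamma/s}\ll s$, which gives $s\approx2\gamma/\ln\gamma$.

The main obstacle is a correlation. The prices $q$ depend on the padding, and the padding must avoid the other agents' cores. So the prices could concentrate on exactly the items that are lost. To prevent this we draw many candidate cores and make the padding avoid all of them. Only afterwards do we decide which candidates are served.

Both lower bounds use one construction, in which a linear function of $|S|$ hides a term that grows exponentially near a planted set.

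### 1.4 Additional Related Work

Welfare admits a $(d+2)$-approximation for valuations of supermodular degree $d$ [7] or supermodular width $d$ [4]. Both parameters equal $n-1$ for $\binom{|S|}2$. This function also has submodularity ratio zero, so matroid algorithms for weakly submodular functions, such as [10], give no guarantee.

With demand queries there is a $(k+1)$-approximation for MPH-$k$ valuations [6]. Such valuations satisfy $\sum_{i\in S}B_i(S)\le kf(S)$. For integer $\gamma\geq1$, the function $\binom{|S|+2\gamma-1}{2\gamma+1}$ lies in $\mathcal G_\gamma$, and this inequality forces $k\ge2\gamma+1$ when $n$ is large. So membership in that hierarchy cannot yield a sublinear factor.

Continuous algorithms for one-sided smooth functions appear in [12, 17], with factors exponential in the smoothness parameter in general. It is conjectured in [11] that multilinear extensions of $\gamma$-meta-submodular functions are one-sided $O(\gamma)$-smooth. We do not take this route, and we note that the conjecture fails as stated. The polynomial $F(x)=x_3+(1-x_3)x_1x_2$ extends a function in $\mathcal G_1$, by Lemma 1. At $x=(0,0,\frac12)$ and $u=(1,1,0)$ it has $u^\top\nabla^2F(x)u=1$ and $u^\top\nabla F(x)=0$.

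We borrow several tools. The size classes in Section 2 resemble harmonic bin packing [13]. The search in Section 4.2 applies online gradient ascent [21] to a non-oblivious linearization, an approach developed in [9, 17, 20]. The lower bounds follow the hidden-partition method of [15] and the reductions from set disjointness in [5, 16], with new valuations.

## 2 A Padded Rounding Algorithm

Fix a constant $\delta\in(0,1/10]$. In the description and analysis of the algorithms, $\gamma$ is large in terms of $\delta$. The symbol $o(1)$ denotes a quantity that tends to zero as $\gamma\to\infty$, uniformly over instances. The algorithm has integer parameters $s,t\ge1$ with
$$t/s\le\gamma^{-\delta/2}.\tag{3}$$
Put
$$J=\lceil2/\delta^2\rceil,\qquad\kappa=(J+1)/\delta,\qquad\rho=\kappa t/s,\qquad d=\lceil\ln^2\gamma\rceil .$$
By (3), we have $s\to\infty$ and $d\rho\ln\gamma=o(1)$.

A *request* is a pair $(a,k)\in[m]\times[n]$ of an agent and a size. The input is a *profile*. It gives each request a weight $z_{ak}\ge0$ and an efficiently samplable distribution $\mathcal D_{ak}$ of sets, called cores, such that
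$$\sum_kz_{ak}\le1\ \ \forall a,\qquad\sum_{a,k}kz_{ak}\le n,\qquad\sum_{a,k}z_{ak}\Pr_{X\sim\mathcal D_{ak}}[i\in X]\le t\ \ \forall i.\tag{4}$$
A core drawn from $\mathcal D_{ak}$ need not have size $k$.

**Classes and shares.** Let $g(k)=\lfloor n/(sk)\rfloor+1$. If $g(k)\le J$, then requests of size $k$ have *class* $g(k)$ and *share* $\phi_k=1/g(k)$. Otherwise they have class $0$, and $\phi_k$ is $1/g(k)$ rounded up to the nearest number $(1+\delta)^{-l}/J$ with $l\in\mathbb Z_{\ge0}$. In both cases
$$\frac{sk}{n+sk}\le\phi_k\le(1+\delta)\frac{sk}n.\tag{5}$$
The distinct shares in class $0$ sum to at most $(1+\delta)/(\delta J)\le\delta$.

For $c\in\{0,\dots,J\}$, let $W_c$ be the sum of $z_{ak}\phi_k$ over the requests of class $c$. Put $r_c=W_c/(1-\delta)+s/\kappa$. By (4) and (5), $\sum_cW_c\le(1+\delta)s$. Therefore
$$r_c\ge s/\kappa,\qquad\sum_cr_c\le(1+4\delta)s.\tag{6}$$

**Slots.** Fix a class $c$. For each share $\phi$ occurring in this class, let $z(\phi)$ be the total weight of the class's requests with that share. Create $N_\phi=\lfloor z(\phi)/r_c\rfloor+1$ *slots* of share $\phi$.

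A *candidate* for such a slot is drawn as follows. Choose each request $(a,k)$ of class $c$ and share $\phi$ with probability $z_{ak}/(r_cN_\phi)$, and draw a core from $\mathcal D_{ak}$. With the remaining probability the candidate is blank and has an empty core.

The shares of the slots of class $c$ sum to at most one. For $c\ge1$, the only share is $\phi=1/c$, and $z(\phi)=cW_c<cr_c$ gives $N_\phi\le c$. For $c=0$, the sum is at most $W_0/r_0+\delta\le1$. Every share is at least $1/(n+1)$, so a class has at most $n+1$ slots.

> **Algorithm 1: Padded rounding**
>
> For each class $c$, build an allocation of the full item set as follows.
>
> 1. Every slot draws $d$ candidates. All draws are independent.
> 2. Every item independently receives at most one label. It receives the label of a slot with probability equal to that slot's share.
> 3. Every slot independently selects a uniformly random one of its candidates as its *winner*.
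> 4. For each slot $\sigma$, let $P_\sigma$ be the set of items labelled $\sigma$ that lie in no core of a *candidate* of another slot. Let $Z_\sigma$ be the union of the cores of the *winners* of the other slots.
> 5. If the winner of $\sigma$ is $(a,k)$ with core $X$, and no other winner belongs to agent $a$, give $a$ the bundle $P_\sigma\cup(X\setminus Z_\sigma)$.
>
> Return the best of these $J+1$ allocations.

The bundle formed at $\sigma$ avoids the padding and the winning core of every other slot. Hence the bundles are disjoint.

For a request $(a,k)$, fix a slot $\sigma$ of its class and share. The *environment* of the request is the random triple $(P,Z,\xi)$, where $P=P_\sigma$, $Z=Z_\sigma$, and $\xi$ indicates that no winner of another slot belongs to $a$. Its law does not depend on the choice of $\sigma$, and it is defined even if $z_{ak}=0$. Let
$$V_{ak}=\mathbb E\big[\xi\,f_a(P\cup(X\setminus Z))\big],$$
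where $X\sim\mathcal D_{ak}$ is independent of the environment.

**Lemma 3.** *The expected welfare of Algorithm 1 is at least $\frac1{(1+4\delta)s}\sum_{a,k}z_{ak}V_{ak}$.*

*Proof.* The winner of a slot is distributed as a single candidate. It is independent of the labels and of the other slots, and these determine the environment. So the allocation for class $c$ has expected welfare $\Sigma_c/r_c$, where $\Sigma_c$ is the sum of $z_{ak}V_{ak}$ over that class. Now use $\max_c\Sigma_c/r_c\ge\sum_c\Sigma_c/\sum_cr_c$ and (6). ∎

## 3 Supporting Prices and the Effect of Padding

We first prove Theorem 3. The key observation is that the loss from deleting a small set becomes supermodular after an exponential reweighting. We then apply the theorem to the environment of a request.

**Theorem 3 (restated).** *Let $\gamma\ge1$, $f\in\mathcal G_\gamma$ and $S\ne\emptyset$. There is $q\ge0$ with $q(S)\le3f(S)$ such that $f(S)-f(S\setminus U)\le q(U)+12\gamma|U|f(S)/|S|$ for all $U\subseteq S$.*

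*Proof.* The case $f(S)=0$ is trivial, so scale to $f(S)=1$. Let $\beta=2\gamma/|S|$. For $U\subseteq S$ define
$$D(U)=1-f(S\setminus U),\qquad h(U)=(1+\beta)^{|U|}D(U).$$
Call $U$ *small* if $|U|\le1/\beta$. The function $h$ is monotone, $h(\emptyset)=0$, and $h\le3$ on small sets.

Let $i,j\in S\setminus U$ be distinct, with $U+i+j$ small. The set $R=S\setminus(U+i+j)$ has size at least $|S|/2$, so $\gamma/|R|\le\beta$. Inequality (2) at $R$ and monotonicity give
$$D(U+i+j)-D(U)\le(1+\beta)\big(2D(U+i+j)-D(U+i)-D(U+j)\big).$$
Since $D\ge0$ and $1+2\beta\le(1+\beta)^2$, it follows that
$$(1+\beta)\big(D(U+i)+D(U+j)\big)\le(1+\beta)^2D(U+i+j)+D(U).$$
Multiplying by $(1+\beta)^{|U|}$ gives $h(U+i)+h(U+j)\le h(U+i+j)+h(U)$. Thus $h$ is supermodular on the subsets of any small set.

Let $W$ maximize $h(W)-6\beta|W|$ among small sets. The maximum is non-negative, so $|W|\le1/(2\beta)$. Order $W$ arbitrarily. For $i\in W$, let $q_i$ be the increase in $h$ when $i$ is added to its predecessors. Let $q_i=0$ outside $W$. Then $q\ge0$ and $q(S)=h(W)\le3$. By supermodularity, $h(U)\le q(U)$ for every $U\subseteq W$.

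Now take any $U\subseteq S$. If $|U|>1/(2\beta)$, then $D(U)\le1\le6\beta|U|$. Otherwise $U\cup W$ is small. Supermodularity and the choice of $W$ then give
$$D(U)\le h(U)\le h(U\cap W)+h(U\cup W)-h(W)\le q(U)+6\beta|U|.$$
Since $6\beta=12\gamma/|S|$, this proves the theorem. ∎

**Lemma 4.** *Let $(P,Z,\xi)$ be the environment of a request $(a,k)$. Let $T$ be a fixed set of $k$ items, and let $f\in\mathcal G_\gamma$.*

*(a) We have $\Pr[\xi=0]=o(1)$ and*
$$\mathbb E\Big[\big(f(T)-f(P\cup(T\setminus Z))\big)^+\Big]\le\Big(\frac{48\kappa\gamma t}{s^2}+o(1)\Big)f(T).$$

*(b) If $s\ge\gamma/\ln\gamma$, then with probability $1-o(1)$ the set $P$ is nonempty and*
$$\Big(1+\frac{2\gamma}{|P|}\Big)^{|T\setminus P|}\le\gamma^\delta\exp\Big(\frac{2\gamma}{(1-\delta)s}\Big).$$

*Proof.* If the request has class $1$, there is a single slot, of share $1$. Then $P=[n]$ and $\xi=1$, and both parts are immediate. Otherwise $sk\le n$. Write $\phi=\phi_k$ and $b=(1-\delta)\phi n$. By (5),
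$$b\ge\frac{sk}4,\qquad\frac{(1-\phi)k}b\le\frac1{(1-\delta)s}.\tag{7}$$

Let $\sigma$ be the slot defining the environment. Let $Y$ be the set of items labelled $\sigma$, and let $C$ be the union of the cores of the candidates of the other slots. The sets $Y$ and $C$ are independent, and $P=Y\setminus C$. By (4), (6) and union bounds, for every item $i$,
$$\Pr[\xi=0]\le\rho,\qquad\Pr[i\in Z]\le\rho,\qquad\Pr[i\in C]\le d\rho.$$
Chebyshev's inequality for $|Y|$ and Markov's inequality for $|Y\cap C|$ give
$$\Pr[|P|<b]\le\frac4{\delta^2\phi n}+\frac{2d\rho}\delta=o(1).\tag{8}$$

(a) We may assume $f(T)>0$. By Lemma 1 we may replace $f$ by $\min\{f,f(T)\}$. After scaling, $f\le1=f(T)$.

Let $\ell=\lceil\ln\gamma\rceil$. Let $H$ be the set of items lying in the cores of at least $\ell$ candidates of slots other than $\sigma$. The candidates are independent, and the expected number containing a given item is at most $d\rho$. A union bound over sets of $\ell$ candidates gives $\Pr[i\in H]\le(d\rho)^\ell\le\gamma^{-2}$.

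Put $S=P\cup(T\setminus H)$ and $U=(T\setminus H)\cap Z$. Then $S\supseteq T\setminus H$ and $S\setminus U\subseteq P\cup(T\setminus Z)$. Hence
$$1-f(P\cup(T\setminus Z))\le\big[1-f(T\setminus H)\big]+\big[f(S)-f(S\setminus U)\big].$$
By Theorem 3 applied to $T$, the first bracket has expectation at most $(3+12\gamma)\gamma^{-2}=o(1)$.

For the second bracket, condition on steps 1 and 2 of the algorithm. This fixes $P$, $H$ and $S$. If $|P|<b$, bound the bracket by $1$. Otherwise take the prices $q$ that Theorem 3 gives for $S$. The bracket is at most $q(U)+12\gamma|U|/b$.

The winners are still uniformly random under this conditioning. So each item outside $H$ lies in $Z$ with conditional probability at most $\ell/d$, and the conditional expectation of $q(U)$ is at most $3\ell/d$. Unconditionally, $\mathbb E|U|\le k\rho$. By (7) and (8), the second bracket has expectation at most
$$\Pr[|P|<b]+\frac{3\ell}d+\frac{12\gamma k\rho}b\le o(1)+\frac{48\gamma\rho}s .$$
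Substituting $\rho=\kappa t/s$ proves (a).

(b) When $|P|\ge b$, the quantity to be bounded is at most $\Gamma_1\Gamma_2$, where
$$\Gamma_1=(1+2\gamma/b)^{|T\setminus Y|},\qquad\Gamma_2=(1+2\gamma/b)^{|T\cap C|}.$$
The labels are independent, so (7) gives
$$\mathbb E\,\Gamma_1=\Big(1+\frac{2\gamma(1-\phi)}b\Big)^k\le\exp\Big(\frac{2\gamma}{(1-\delta)s}\Big).$$
Also $\mathbb E\ln\Gamma_2\le2\gamma kd\rho/b\le8d\rho\ln\gamma=o(1)$. By Markov's inequality, with probability $1-o(1)$ we have both $\Gamma_1\le\gamma^{\delta/2}\,\mathbb E\Gamma_1$ and $\Gamma_2\le\gamma^{\delta/2}$. Together with (8), this proves (b). ∎

## 4 Approximation Algorithms

It remains to find a profile for which the sum in Lemma 3 is large.

### 4.1 Demand Queries

**Theorem 2(a) (restated).** *The configuration LP can be rounded with a loss of $O(\sqrt\gamma)$.*

*Proof.* Fix $\delta=1/10$. The families are nested, so we may assume $\gamma$ exceeds a large absolute constant. Take $t=1$ and $s=\lceil\sqrt{192\kappa\gamma}\,\rceil$. These satisfy (3).

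Given a feasible solution $x$, let $z_{ak}=\sum_{|T|=k}x_{aT}$. Let $\mathcal D_{ak}$ choose each $k$-set $T$ with probability $x_{aT}/z_{ak}$, and let it be arbitrary if $z_{ak}=0$. The LP constraints imply (4).

For any number $v\geq 0$ we have $\xi v\ge\xi f_a(T)-(f_a(T)-v)^+$. So Lemma 4(a) gives, for each $k$-set $T$,
$$\mathbb E\big[\xi f_a(P\cup(T\setminus Z))\big]\ge\big(\tfrac34-o(1)\big)f_a(T)\ge\tfrac12f_a(T).$$
Thus $\sum_{a,k}z_{ak}V_{ak}$ is at least half the value of $x$. Lemma 3 completes the proof. ∎

### 4.2 Value Queries

Now let
$$s=\Big\lceil\frac{2\gamma}{(1-\delta)(1-3\delta)\ln\gamma}\Big\rceil,\qquad t=\lceil\gamma^{1-\delta}\rceil,\qquad K=\gamma^{1-2\delta}.$$
Then (3) holds, $\gamma t/s^2=o(1)$, and $K/t=o(1)$. The bound in Lemma 4(b) is at most $K$.

Let $Q$ be the polytope of vectors $x=(z,y)$ satisfying
$$0\le y_{aki}\le z_{ak},\qquad\sum_kz_{ak}\le1\ \ \forall a,\qquad\sum_{a,k}kz_{ak}\le n,\qquad\sum_{a,k}y_{aki}\le1\ \ \forall i.$$
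An optimal allocation $(T_a)$ gives a point $x^*\in Q$. For each nonempty $T_a$, with $k=|T_a|$, set $z_{ak}=1$ and $y_{aki}=1$ for $i\in T_a$. All other coordinates are zero.

Every $x\in Q$ defines a profile. Fix a request $(a,k)$ and let $\mu_i=y_{aki}/z_{ak}$, with $\mu_i=0$ if $z_{ak}=0$. Starting from $X_0=\emptyset$, perform $tn$ independent steps. Each step selects item $i$ with probability $\mu_i/n$, or nothing with the remaining probability, and adds the selection to the current set. This gives $X_0\subseteq\dots\subseteq X_{tn}$. Let $\mathcal D_{ak}$ be the law of $X_{tn}$. Since $\Pr[i\in X_{tn}]\le t\mu_i$, condition (4) holds.

Draw the environment of $(a,k)$ under this profile independently of the sets $X_l$. Let $\psi(X)=\xi f_a(P\cup(X\setminus Z))$, a random non-negative monotone function. Then $V_{ak}=\mathbb E\,\psi(X_{tn})$. Define
$$w_{aki}=\frac K{tn}\sum_{l=0}^{tn-1}\mathbb E\big[\psi(X_l+i)-\psi(X_l)\big].$$
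Let $v(x)$ be the vector with entry $V_{ak}$ in coordinate $z_{ak}$ and entry $w_{aki}$ in coordinate $y_{aki}$.

**Lemma 5.** *For every $x=(z,y)\in Q$,*
$$\langle v(x),x\rangle\le(1+o(1))\sum_{a,k}z_{ak}V_{ak}\qquad\text{and}\qquad\langle v(x),x^*\rangle\ge(1-o(1))\,\mathrm{OPT}.$$

*Proof.* For each request,
$$\sum_i\mu_iw_{aki}=\frac Kt\sum_{l=0}^{tn-1}\mathbb E\big[\psi(X_{l+1})-\psi(X_l)\big]\le\frac KtV_{ak}.$$
Multiplying by $z_{ak}$ and summing proves the first inequality.

For the second, fix a nonempty $T=T_a$ and let $k=|T|$. Let $\mathcal E$ be the event that $\xi=1$ and the conclusion of Lemma 4(b) holds. On $\mathcal E$, apply Lemma 2 to the sets $S=P\cup(X_l\setminus Z)$ and $T\setminus Z$. Since $S\supseteq P$, the factor in that lemma is at most $K$. With monotonicity this gives
$$\mathbf 1_{\mathcal E}\,f_a(P\cup(T\setminus Z))\le\psi(X_{tn})+K\sum_{i\in T}\big(\psi(X_l+i)-\psi(X_l)\big).$$
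The inequality also holds outside $\mathcal E$, because its right side is non-negative.

Take expectations and average over $l$. The right side becomes $V_{ak}+\sum_{i\in T}w_{aki}$. The left side becomes at least $(1-o(1))f_a(T)$, by Lemma 4(a) and $\Pr[\mathcal E]=1-o(1)$. Summing over the agents proves the claim. ∎

**Theorem 1(a) (restated).** *For every $\varepsilon>0$ and all sufficiently large $\gamma$, there is a polynomial-time $(2+\varepsilon)\gamma/\ln\gamma$-approximation with value queries.*

*Proof.* Let $M=\max_af_a([n])\le\mathrm{OPT}$. We may assume $M>0$. Let $\Delta\le2mn^2$ be the number of coordinates of $Q$. Sampling one environment and one sequence $(X_l)$ per request gives an unbiased estimate of $v(x)$ with entries in $[0,KM]$. This takes polynomially many value queries.

Let $R=\lceil\Delta K/\delta\rceil^2$ and $\eta=1/(KM\sqrt R)$. Start at $x^1=0$. Given $x^r$, draw a fresh estimate $\hat v^r$ of $v(x^r)$, and let $x^{r+1}$ be the Euclidean projection of $x^r+\eta\hat v^r$ onto $Q$. Then
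$$\|x^{r+1}-x^*\|^2\le\|x^r-x^*\|^2-2\eta\langle\hat v^r,x^*-x^r\rangle+\eta^2\Delta K^2M^2.$$
Sum over $r$, use $\|x^*\|^2\le\Delta$, and take expectations:
$$\frac1R\sum_{r=1}^R\mathbb E\,\langle v(x^r),x^*-x^r\rangle\le\frac{\Delta KM}{\sqrt R}\le\delta\,\mathrm{OPT}.$$
Each projection is a convex quadratic program of polynomial size. Rounding the iterates down to polynomially many bits keeps them in $Q$ and changes this bound negligibly.

Run Algorithm 1 on the profile of a uniformly random iterate. By Lemmas 3 and 5, the expected welfare is at least
$$\frac{1-\delta-o(1)}{(1+4\delta)s}\,\mathrm{OPT}.$$
The approximation factor is $(2+O(\delta)+o(1))\gamma/\ln\gamma$. Choose $\delta$ small in terms of $\varepsilon$. ∎

## 5 Matching Lower Bounds

The following lemma supplies the valuations for both lower bounds.

**Lemma 6.** *Let $\gamma,L\ge1$ and $b>0$, and let $\theta\ge0$ be an integer. Let $\mathcal T$ be a family of sets such that every $S$ with $|S|<b$ satisfies $|S\cap T|\ge\theta$ for at most $L$ sets $T\in\mathcal T$. Put $\beta=2\gamma/b$. For integers $x$, let $\chi(x)=(1+\beta)^x-1-\beta x$ if $x\ge0$, and $\chi(x)=0$ otherwise. Then*
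$$f(S)=\min\Big\{1,\ \frac{|S|}b+\frac1{2\gamma L}\sum_{T\in\mathcal T}\chi(|S\cap T|-\theta)\Big\}$$
*belongs to $\mathcal G_\gamma$, and $f(\emptyset)=0$.*

*Proof.* Let $\chi'$ and $\chi''$ be the first and second forward differences of $\chi$. Both vanish for $x<0$, because $\chi(0)=\chi(1)=0$. For $x\ge0$,
$$\chi'(x)=\beta\big((1+\beta)^x-1\big)\ge0,\qquad\chi''(x)=\beta\chi'(x)+\beta^2.$$
Let $u$ be the second argument of the minimum. It is monotone, and $u(\emptyset)=0$.

Suppose $S\neq\emptyset$ and $u(S)<1$, so that $|S|<b$. For distinct $i,j\notin S$, put
$$\Sigma=\frac1{2\gamma L}\sum_{T\ni i,j}\chi'(|S\cap T|-\theta).$$
The differences of $u$ satisfy $B_i(S),B_j(S)\ge\Sigma+1/b$. At most $L$ of the arguments $|S\cap T|-\theta$ are non-negative. Therefore
$$A_{ij}(S)\le\beta\Sigma+\frac{\beta^2}{2\gamma}=\beta\Big(\Sigma+\frac1b\Big)\le\frac\gamma{|S|}\big(B_i(S)+B_j(S)\big).$$
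Now apply Lemma 1 with $M=1$. ∎

### 5.1 Value Queries

**Theorem 1(b) (restated).** *For every $\varepsilon>0$ and all sufficiently large $\gamma$, a $(2-\varepsilon)\gamma/\ln\gamma$-approximation needs $2^{\Omega(n)}$ value queries.*

*Proof.* Fix $\gamma\ge2$ and a small $\delta>0$. Let $s=2(1-\delta)\gamma/\ln(4\gamma)$, $m=\lceil2s/\delta\rceil$, and $n=mk$ with $k\to\infty$. Choose a uniformly random partition $(T_1,\dots,T_m)$ of the items into sets of size $k$. Define $f_a$ by Lemma 6 with
$$\mathcal T=\{T_a\},\qquad L=1,\qquad b=sk,\qquad\theta=\lceil\delta k\rceil.$$
As $k\to\infty$, we have $\chi(k-\theta)\to4\gamma-1-\ln(4\gamma)>2\gamma$. So for large $k$, $f_a(T_a)=1$ and $\mathrm{OPT}=m$.

Let $f_0(S)=\min\{1,|S|/b\}$. A fixed set $S$ has $f_a(S)=f_0(S)$ unless $|S|<b$ and $|S\cap T_a|>\delta k$. If $|S|<b$, the hypergeometric variable $|S\cap T_a|$ has mean at most $\delta k/2$. Hoeffding's inequality gives $\Pr[f_a(S)\ne f_0(S)]\le e^{-\delta^2k/2}$.

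Consider a deterministic algorithm that makes at most $N$ queries, counting its $m$ output bundles as queries. Run it with every valuation equal to $f_0$. With probability at least $1-Ne^{-\delta^2k/2}$, the true valuations agree with $f_0$ on all the queries of this run. In that case the true run is the same, and its welfare is at most $n/b=m/s$. The expected welfare is therefore at most
$$\big(1/s+Ne^{-\delta^2k/2}\big)\,\mathrm{OPT}.$$
Averaging over random bits extends the bound to randomized algorithms. For small $\delta$ and large $\gamma$ we have $s>(2-\varepsilon)\gamma/\ln\gamma$, so this factor requires $N=2^{\Omega(n)}$. ∎

### 5.2 Communication

We use the following theorem of Bar-Yossef, Jayram, Kumar and Sivakumar [1]. Suppose $m$ players hold sets $I_1,\dots,I_m\subseteq[N]$ and communicate on a shared blackboard. Distinguishing with bounded error between pairwise disjoint sets and sets with a common element takes $\Omega(N/m^2)$ bits.

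**Theorem 2(b) (restated).** *For all sufficiently large $\gamma$, a $\sqrt\gamma/150$-approximation needs $2^{\Omega(n)}$ bits of communication. The worst-case integrality gap of the configuration LP is $\Theta(\sqrt\gamma)$.*

*Proof.* Let $s=\lfloor\sqrt\gamma\rfloor$. We construct valuations in $\mathcal G_{s^2}\subseteq\mathcal G_\gamma$. Let $m=s^2$ and $n=mk$, where $k$ is large in terms of $s$.

*The partitions.* There are $N=2^{\Omega(n)}$ partitions $(T^p_1,\dots,T^p_m)$, $p\in[N]$, into sets of size $k$, such that parts $T,T',T''$ from distinct partitions satisfy
$$\frac k{2m}\le|T\cap T'|\le\frac{3k}{2m},\qquad|T\cap T'\cap T''|\le\frac{2k}{m^2}.\tag{9}$$
To see this, choose the partitions independently and uniformly. Apply Hoeffding's inequality to $|T\cap T'|$, and then to $|T\cap T'\cap T''|$ given $T$ and $T'$. Each condition fails with probability $2^{-\Omega(n)}$, and there are $O(N^3m^3)$ conditions.

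*The valuations.* Agent $a$, holding $I_a\subseteq[N]$, uses Lemma 6 with parameter $s^2$ and
$$\mathcal T=\{T^p_a:p\in I_a\},\quad L=4s,\quad b=sk,\quad\theta=k-D,\quad\text{where }D=\Big\lceil\frac{k\ln(16s^3)}{2s}\Big\rceil.$$
For large $s$ we have $D<k/200$. Suppose a set $S$ meets $4s$ members of $\mathcal T$ in at least $\theta$ items each. Then (9) gives
$$|S|\ge4s\cdot\frac{3k}4-\binom{4s}2\frac{3k}{2m}\ge3sk-12k\ge b.$$
So the hypothesis of Lemma 6 holds.

Here $\beta=2s/k$, the coefficient of $\chi$ is $1/(8s^3)$, and $(1+\beta)^D\to16s^3$ as $k\to\infty$. For large $k$ it follows that $\chi(D)\ge8s^3$, so $f_a(T)=1$ for all $T\in\mathcal T$. It also follows that the term of a set $T$ with $|T\setminus S|=x\le D$ is
$$\frac{\chi(D-x)}{8s^3}\le3(1+\beta)^{-x}\le3e^{-sx/k}.\tag{10}$$

*The gap.* If the sets $I_a$ have a common element $p$, then partition $p$ has welfare $m=s^2$.

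Suppose instead that they are pairwise disjoint, and fix any allocation $(S_a)$. Call $(a,p)$ *active* if $|S_a|<b$, $p\in I_a$, and its *deficit* $|T^p_a\setminus S_a|$ is at most $D$. Each agent has at most $4s$ active pairs, and different active pairs use different partitions. List the deficits as $x_1\le x_2\le\cdots$. An agent with $|S_a|\ge b$ has value at most $|S_a|/b$. So by (10), the welfare is at most
$$\frac nb+3\sum_he^{-sx_h/k}.\tag{11}$$

We claim that $x_h\ge hk/(16m)$ whenever $8s\le h\le m/8$ and there are at least $h$ active pairs. Consider the sets $T^p_a$ of the first $h$ active pairs. At least $h(h-4s)/2\ge h^2/4$ unordered pairs of these sets belong to different agents. By (9), the two sets in each such pair share at least
$$\frac k{2m}-\frac{2hk}{m^2}\ge\frac k{4m}$$
items that lie in none of the other $h-2$ sets. No item is counted for two pairs, and each counted item is missing from at least one of the two agents' bundles. Hence $hx_h\ge x_1+\dots+x_h\ge h^2k/(16m)$, as claimed.

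For $h=\lfloor m/8\rfloor$, the claim would give $x_h\ge k/200>D$. So there are fewer than $m/8$ active pairs. Then (11) is at most
$$s+24s+3\sum_{h\ge1}e^{-h/(16s)}\le73s.$$

*The reduction.* For large $\gamma$ we have $\sqrt\gamma/150\le s/146$. In the intersecting case, a protocol with this factor obtains expected welfare at least $146s$. Welfare never exceeds $s^2$, so it exceeds $73s$ with probability at least $73/s$. The agents can announce their values, which are rationals of polynomial length. Thus $O(s)$ repetitions solve the disjointness problem, and the protocol needs $2^{\Omega(n)}$ bits.

Finally, the agents can compute the LP value with polynomial communication by answering demand queries. If the integrality gap were always below $s/73$, this value would distinguish the two cases. So the gap is $\Omega(\sqrt\gamma)$, and Theorem 2(a) gives the matching upper bound. ∎

## 6 Conclusions

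Meta-submodularity is lost when the valuations of several agents are combined, but its parameter still determines how well welfare can be approximated. The optimal factor is $(2+o(1))\gamma/\ln\gamma$ with value queries and $\Theta(\sqrt\gamma)$ with demand queries. Both algorithms use the fact that (1) becomes stronger on larger sets, so items taken from unserved agents make the remaining valuations easier to optimize. We have not determined the leading constant for demand queries. Our constants for small values such as $\gamma=1$ are large, and the exact factors there remain open.

## A Appendix: Preliminaries

**Proof of Lemma 1.** Let $f=\min\{u,M\}$, which is non-negative and monotone. We first check (2) for nonempty $S$ and distinct $i,j\notin S$. If $u(S+i)\ge M$, then $f(S+i+j)=f(S+i)$, and (2) follows from monotonicity. The case $u(S+j)\ge M$ is symmetric. Otherwise $f=u<M$ on $S$, $S+i$ and $S+j$, while $f(S+i+j)\le u(S+i+j)$. So (2) follows from the hypothesis on $u$.

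Now take arbitrary $S,i,j$ and write $A=A_{ij}(S)$. If $A\le0$, which includes the case $i=j$, then (1) follows from monotonicity. Otherwise let $S_0=S-i-j$ and $c=|S\cap\{i,j\}|$. We have $A=A_{ij}(S_0)$ and
$$B_i(S)+B_j(S)=B_i(S_0)+B_j(S_0)+cA.$$
The inequality $|S_0|A\le\gamma(B_i(S_0)+B_j(S_0))$ holds by (2) if $S_0\ne\emptyset$, and by monotonicity if $S_0=\emptyset$. Adding $cA\le\gamma cA$ gives (1). ∎

**Proof of Lemma 2.** Assume $T\setminus S$ is nonempty, and order it uniformly at random as $i_1,\dots,i_h$. For $0\le l<h$, let $S_l=S\cup\{i_1,\dots,i_l\}$ and $b_l=\mathbb E\,B_{i_{l+1}}(S_l)$. For $l\le h-2$, symmetry gives $\mathbb E\,B_{i_{l+2}}(S_l)=b_l$. By (1) and $|S_l|\ge|S|$,
$$b_{l+1}=\mathbb E\big[B_{i_{l+2}}(S_l)+A_{i_{l+1}i_{l+2}}(S_l)\big]\le\Big(1+\frac{2\gamma}{|S|}\Big)b_l .$$
Hence
$$f(S\cup T)-f(S)=\sum_{l<h}b_l\le\Big(1+\frac{2\gamma}{|S|}\Big)^h\,hb_0,$$
and $hb_0=\sum_{i\in T\setminus S}B_i(S)$. ∎
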